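# Lock–Fit–Select: The Minimax Rate of Covariance Tracking on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix with known spectrum rotates with an unknown angular velocity of total variation $V_\Omega$, and is observed through $T$ Wishart frames. The Master Theorem of Li (arXiv:2603.19601) bounds the time-averaged tracking risk by a single-frame noise floor, a term $V_\Omega/T$ and a transient. **We show that a causal filter can remove the floor, and we determine the minimax rate.** Let $\nu$ be the trace of the inverse Fisher information of one frame. The rate is
$$\min\Big\{1,\ \min\{\nu,\ \nu^{4/5}(V_\Omega/T)^{2/5}\}+\frac{\nu\log(eT)}{T}\Big\}.$$
This holds for all batch sizes, horizons, spectral gaps and rotation speeds, with constants depending only on the dimension and the condition number. For speeds up to one radian per frame, the leading constants are absolute. The filter needs no initialization and does not know $V_\Omega$. It is a statistical construction, and we do not claim that it is computationally efficient.

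## 1. Introduction

Covariance descriptors change as the object they describe turns. Li [11] models this as motion on an isospectral orbit and proposes a second-order tracker, K-GMRF. The main theorem of that paper is the risk bound
$$\mathcal R_T\le \frac{C_1\sigma^2}{m\Delta_{\rm wh}^2}+\frac{C_2V_\Omega}{\gamma T}+\frac{C_3d_0^2(1-\kappa)^T}{T},\tag{1}$$
where $m$ is the batch size and $\Delta_{\rm wh}$ is the whitened spectral gap. The constants depend on the spectrum and the gains. The proof assumes that the iterates stay near the target, and it analyses a recursion damped toward the true angular velocity.

The first term of (1) does not decay with $T$, even when the velocity is constant. In [11] it is presented as optimal among fixed-gain filters. We ask what an arbitrary causal filter can achieve.

Three obstacles prevent a reduction to ordinary smoothing. The target may make many turns within one averaging window. Errors in well-determined rotation planes leak into poorly determined ones, because rotations do not commute. Finally, when a gap is small, one frame says almost nothing about the corresponding plane, so the filter must first find the target.

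**Contributions.**

- **A vanishing, global risk bound.** We replace (1) by a bound with absolute leading constants and no locality assumption (Theorem 2). For a fixed model and bounded $V_\Omega$ it is $O(T^{-2/5})$, whereas (1) is of constant order.
- **Matching lower bounds.** They hold for all causal filters, and there is no logarithmic gap (Theorem 3, Corollary 1). We also find the rate for one-step prediction (Corollary 2).
- **The phase transition.** For bounded $d$ and $\lambda_1/\sigma^2$, consistent tracking is possible exactly when $m\Delta_{\rm wh}^2\gg\min\{1,\sqrt{V_\Omega/T}\}+\log(eT)/T$.
- **The role of the condition number.** It enters only the remainder of our bound, and it cannot be removed from there (Proposition 1).

**Positioning.** These results concern the tracking problem of [11]. They are attained by a new filter and make no claim about the K-GMRF recursion itself.

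## 2. Related Work

**Covariance and subspace tracking.** The model and risk are those of [11], the closest work. Bienstock et al. [2] treat a spiked model with bounded first-order drift. Hu and Yao [9] smooth the covariance locally and then extract eigenvectors. The errors in both depend on the speed of the target, whereas ours depends only on changes of velocity. Li and Song [12] give a local theory for tracking the empirical optimum of a stationary model. Wahl [16] proves static lower bounds for eigenspaces in terms of the eigenvalue ratios that make up $\nu$.

**Bounded variation and manifold regression.** The exponents $4/5$ and $2/5$ are classical for real functions whose derivative has bounded variation [6, 13]. Baby and Wang [1] attain them online in Euclidean space, up to logarithmic factors. Schötz [15] proves nonparametric rates for local geodesic regression of smooth curves. Our contribution is the rate in the noncommutative Wishart model, uniformly in speed and gaps, with its dependence on the whole spectrum.

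**Techniques we borrow.** Window selection follows Lepski, Mammen and Spokoiny [10], in the form of Goldenshluger and Lepski [7]. Fitting by a norm of partial sums of residuals follows Nemirovski [14]. Maximizing over time–frequency paths is the idea of chirplet path pursuit [4]. Lemma 1 rests on the identity behind the Davis–Kahan theorem [5]. Lemma 2 adapts the classical construction of an intertwiner by averaging.

## 3. The Lock–Fit–Select Filter

### 3.1 Geometric Setup and Observation Model

Fix $d\ge2$, $\sigma^2>0$ and $\Lambda=\operatorname{diag}(\lambda_1>\dots>\lambda_d>0)$. Put $\ell_i=\lambda_i+\sigma^2$ and $\chi=\ell_1/\ell_d$. The norm $\|\cdot\|$ is the Frobenius norm.

The letters $C,c$ denote positive absolute constants, and $K$ denotes a constant of the form $(d\chi)^C$. They may change from line to line. **None of them depends on the gaps.**

**Definition 1 (Paths).** A path is a sequence $Q_s=e^{\Omega_s}Q_{s-1}$ in $\mathrm O(d)$, with $\Omega_2,\Omega_3,\ldots\in\mathfrak{so}(d)$. Its states $M_s=Q_s\Lambda Q_s^\top$ lie on the isospectral orbit $\mathcal O_\Lambda$. Put
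$$w_s=\|\Omega_s-\Omega_{s-1}\|\ \ (s\ge3),\qquad w_1=w_2=0,\qquad V_\Omega=\sum_{s\le T}w_s.$$
The path is *unaliased* if $\|\Omega_s\|_{\rm op}\le1$ for all $s$.

**Assumption 1 (Observations).** The true path $Q^*$ is deterministic. The frames are independent, with $mC_s\sim\mathcal W_d(m,M_s^*+\sigma^2I)$ for an integer $m\ge1$.

**Definition 2 (Risk).** Let $d_{\mathcal O}(M,M')=\min\{\|\xi\|:\xi\in\mathfrak{so}(d),\ M'=e^\xi Me^{-\xi}\}$. A filter computes $\hat M_t\in\mathcal O_\Lambda$ from $C_1,\dots,C_t$, and has risk
$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\,d_{\mathcal O}(\hat M_t,M_t^*)^2 .$$
We write $\mathcal R_T^*(v)$ for the minimax risk over unaliased paths with $V_\Omega\le vT$.

**Definition 3 (Rate).**
$$\nu=\frac1m\sum_{i\ne j}\frac{\ell_i\ell_j}{(\ell_i-\ell_j)^2},\qquad \psi=\min\{\nu,\nu^{4/5}v^{2/5}\},\qquad \Psi=\psi+\frac{\nu\log(eT)}T .$$

The gap used in [11] is $\Delta_{\rm wh}=\min_{i\ne j}\Delta_{ij}$, where $\Delta_{ij}=|\lambda_i/\ell_i-\lambda_j/\ell_j|$. The summands of $m\nu$ equal $\sigma^4/(\ell_i\ell_j\Delta_{ij}^2)$, and $\Delta_{ij}\ge|i-j|\Delta_{\rm wh}$. Hence
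$$\frac{2\sigma^4}{\ell_1^2\,m\Delta_{\rm wh}^2}\le\nu\le\frac{4d}{m\Delta_{\rm wh}^2}.\tag{2}$$

We work with a more convenient distance. Let $u_j$ be the columns of $Q$, let $P_j=u_ju_j^\top$, and let $U=Q^\top Q'$. Define
$$\rho(M,M')^2=\sum_{i\ne j}U_{ij}^2=\tfrac12\sum_j\|P_j-P_j'\|^2\le d .$$
Appendix A shows that $\rho\le d_{\mathcal O}\le5\rho$.

The filter estimates the pair $\pi_t(Q)=(M_t,\ e^{\Omega_t}M_te^{-\Omega_t})$, with $\Omega_1:=0$. This is the present state together with its one-step extrapolation. On pairs, $\bar\rho$ denotes the larger of the two $\rho$-distances.

### 3.2 The Filter

**Residuals.** For a candidate path put $Z_s=C_s-M_s-\sigma^2I$ and
$$N_{j,s}=\sum_{i\ne j}\frac{P_{i,s}Z_s}{\ell_i-\ell_j},\qquad (G_s)_{ij}=u_{i,s}^\top N_{j,s}u_{j,s},\qquad \Phi_s(U)=\sum_j(Q_sUe_j)^\top N_{j,s}(Q_sUe_j).$$
Here $U$ is any $d\times d$ matrix. Up to sign, $G_s$ is the inertia-normalized torque of [11], written in the eigenbasis.

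For a pair of matrices $z=(x,y)$, define symmetric tensors $\Theta_s^{(k)}$ by
$$\Phi_s\big((I+Q_s^\top xQ_s)(I+y)\big)=\sum_{k=1}^4\langle\Theta_s^{(k)},z^{\otimes k}\rangle.\tag{3}$$
There is no constant term, because $u_{j,s}^\top N_{j,s}=0$.

**Blocks.** Fix a time $t$ and a power of two $h$ with $4\le h\le t$. Let $n=\lfloor t/h\rfloor$ and $B_k=\{t-kh+1,\dots,t-(k-1)h\}$ for $1\le k\le n$. For a block $B$ of length $h$ starting at $s_0$, define:

- $\|\xi\|_B^*=\max_{s'\in B}\big\|\sum_{s=s_0}^{s'}\xi_s\big\|$, for a sequence of tensors $\xi_s$;
- $V(B)=\sum_{s\in B,\ s\ge s_0+2}w_s$;
- $\omega_1(B)\ge\dots\ge\omega_d(B)$, the eigenvalues of the Hermitian matrix $-\mathrm i h\Omega_{s_0+1}/(2\pi)$;
- $\zeta(B,f)=\sum_j\big\|(e^{2\pi\mathrm i sf/h}N_{j,s})_s\big\|_B^*$, for $f\in\mathbb Z$.

For $\tau\le n$, let $\mathcal F_\tau$ consist of the integer sequences $(f_1,\dots,f_\tau)$ with $\sum_{k<\tau}|f_{k+1}-f_k|\le2\tau$. When $\tau<n$, we also require
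$$|f_1-\omega_p(B_1)+\omega_q(B_1)|<\tau\quad\text{for some }p,q.\tag{4}$$
This requirement saves a logarithmic factor.

**Scores.** Define
$$a_t=\max_{1\le k\le t}\frac1k\sum_{s=t-k+1}^tw_s,\qquad \alpha=\frac1h\|\Theta^{(1)}\|_{B_1}^*,\qquad \beta=\frac1h\sum_{k=2}^4\|\Theta^{(k)}\|_{B_1}^*,$$
$$\gamma=\max_{\tau\le n}\ \max_{f\in\mathcal F_\tau}\ \frac1{\tau h}\sum_{k\le\tau}\zeta(B_k,f_k).$$
Let $c_0=1/200$ and $\kappa=c_0^2/(120d^2)$. The small absolute constant $c_1$ is fixed in Appendix B. A candidate *passes* if
$$h^2a_t\le c_0/8,\qquad\beta\le c_1,\qquad\gamma\le\kappa .$$
The last two conditions are the *noise tests*. The score is $J_{t,h}=\min\{\sqrt d,\ \alpha+h^2a_t\}$ for a passing candidate, and $\sqrt d$ otherwise.

For $h=2$ and any $t$, use $B_1=\{t-1,t\}\cap[1,t]$ and $\alpha=\sum_{s\in B_1}\|G_s\|$. The only test is the noise test $\sum_{s\in B_1}\sum_j\|N_{j,s}\|\le c_0/6$. The score is $\alpha$ if the test is passed, and $\sqrt d$ otherwise.

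**Algorithm 1.** Let $H$ range over the powers of two in $[2,\max(T,2)]$, the largest being $H_{\max}$. Set
$$\psi_H=\nu/H,\qquad \mathcal B_H=T(C_B\psi_H+K_B\psi_H^{3/2}),\qquad t_0=K_A\,\nu\log(e+\nu).$$
The constants are fixed in Appendices C and D. At time $t$:

1. **Lock and fit.** For each power of two $h\in[2,\max(t,2)]$, minimize $J_{t,h}$ over unaliased paths on $[1,t]$. Let $\hat\pi_{t,h}$ be the pair $\pi_t$ of a minimizer.
2. **Select a window.** For each $H$, let $\bar h$ be the largest of these $h$ that is at most $H$, and put $\theta_h=\sqrt{\nu\bar h}/h$. Set $\hat\pi_t^H=\hat\pi_{t,\hat h}$, where $\hat h\le\bar h$ is the smallest minimizer of
$$\operatorname{crit}(h)=\theta_h+\max_{g\le h}\big(\bar\rho(\hat\pi_{t,g},\hat\pi_{t,h})-\theta_g\big)_+ .$$
3. **Select a memory.** Put $D_t(H)=\sum_{t_0\le s\le t}\bar\rho(\hat\pi_s^H,\hat\pi_s^{2H})^2$. Let $H_t$ be the smallest $H<H_{\max}$ with $D_t(H)>4\mathcal B_H$, or $H_{\max}$ if there is none. Output the first component of $\hat\pi_t^{H_t}$.

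The score is lower semicontinuous in the path and the data, since (4) is an open condition. The set of paths is compact, so Borel minimizers exist [3].

### 3.3 Paths with Small Scores Are Close

Primes refer to a second path. We write $U_s=Q_s^\top Q_s'$ and $\rho_s=\rho(M_s,M_s')$.

**Lemma 1 (Residual Identity).** For any two paths and any data,
$$\rho_s^2=-\Phi_s(U_s)-\Phi_s'(U_s^\top).$$

*Proof.* See Appendix A. ∎

For a block of length $h\ge2$ put
$$r^2=\frac1h\sum_{s\in B}\rho_s^2,\qquad b=h\big(V(B)+V'(B)\big),\qquad\varepsilon=r+b .$$
The block is *locked* if $\varepsilon\le c_0$.

**Lemma 2 (Rigidity).** If a block $B$ ending at $t$ is locked for two unaliased paths, then:

(i) $\bar\rho(\pi_t(Q),\pi_t(Q'))\le C\varepsilon$.

(ii) There are a diagonal sign matrix $E$ and matrices $y,x_s$ such that, on $B$,
$$U_sE=(I+Q_s^\top x_sQ_s)(I+y),\qquad \|y\|,\ \|x_s\|,\ h\|x_s-x_{s-1}\|\le C\varepsilon .$$

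(iii) Every $\omega_p'(B)$ is within $1/6$ of some $\omega_q(B)$.

*Proof.* See Appendix B.1. ∎

The relative rotation $U_s$ may oscillate quickly. Part (ii) factors it into a part that is slow in the spatial frame and a part that is constant in the body frame.

**Theorem 1 (Global Stability).** There is an absolute constant $C_\star$ such that, for any data and any two unaliased paths,
$$\bar\rho(\pi_t(Q),\pi_t(Q'))\le C_\star\big(J_{t,h}(Q)+J_{t,h}(Q')\big).$$

*Proof.* The test on $\gamma$ forces $B_1$ to be locked, and Lemmas 1 and 2 then bound $\varepsilon$. See Appendix B.2. ∎

### 3.4 Tracking Error Bound

**Lemma 3 (Concentration).** Evaluate the statistics at the true path.

(i) For $2\le q\le12$, $\mathbb E\alpha^q\le C(\nu/h)^{q/2}$.

(ii) For $t\ge t_0$, the event that a noise test fails is covered by events $\mathcal E_{t,h,\tau}$, $\tau\ge1$. Each depends only on the last $\tau h$ frames, and
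$$\mathbb P(\mathcal E_{t,h,\tau})\le Ke^{-\tau}(\nu/h)^6 .$$

*Proof.* See Appendix C. ∎

**Theorem 2 (Master Theorem).** Algorithm 1 depends only on $(\Lambda,\sigma^2,m,T)$. For every $v\ge0$ and every unaliased path with $V_\Omega\le vT$,
$$\boxed{\ \mathcal R_T\le\underbrace{C\min\{\nu,\nu^{4/5}v^{2/5}\}}_{\text{tracking}}+\underbrace{\frac{C\nu\log(eT)}T}_{\text{transient}}+\underbrace{K\Big(\psi^{3/2}+\frac{\nu\log(e+\nu)}T\Big)}_{\text{acquiring and losing lock}}.\ }\tag{5}$$

*Proof.* See Appendix D. ∎

### 3.5 Optimality and Generalizations

**Theorem 3 (Minimax Lower Bound).** For all parameters, $\mathcal R_T^*(v)\ge c\,d^{-2}\min\{1,\Psi\}$. If $T\ge\nu^2$, then $\mathcal R_T^*(v)\ge c\min\{1,\Psi\}$.

*Proof.* See Appendix E. ∎

**Corollary 1 (Exact Rate).**

(i) For all parameters, $K^{-1}\min\{1,\Psi\}\le\mathcal R_T^*(v)\le K\min\{1,\Psi\}$.

(ii) If $\psi\le1/K$ and $\log T\ge K\log(e+\nu)$, then $c\Psi\le\mathcal R_T^*(v)\le C\Psi$.

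(iii) Part (i) also holds over all paths, with no speed limit, if $K$ is replaced by a constant depending only on $(d,\chi)$.

*Proof.* The risk never exceeds $25d$. If $\Psi\le1$, then $\psi\le1$ and $\nu\le T$, so (5) is at most $K\Psi$. With Theorem 3 this gives (i). Under the conditions of (ii), the last term of (5) is absorbed, $T\ge\nu^2$, and $\Psi\le C$. Part (iii) is proved in Appendix F.1. ∎

We have $\Psi\to0$ exactly when $\nu\big(\min\{1,\sqrt v\}+\log(eT)/T\big)\to0$. By (2), this is the phase transition stated in the introduction. Moreover $\Psi\le2\nu\le8d/(m\Delta_{\rm wh}^2)$, so our rate never exceeds the order of the first term of (1).

The K-GMRF recursion computes its estimate for time $t$ before it sees $C_t$. The next result gives the rate under that convention.

**Corollary 2 (One-Step Prediction).** Suppose $\hat M_t$ may use only $C_1,\dots,C_{t-1}$, and let $V=vT$. Over unaliased paths, the minimax risk is within a factor $K$ of
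$$\min\Big\{1,\ \Psi+\frac{1+\min\{V,V^2\}}T\Big\}.$$

*Proof.* See Appendix F.2. ∎

**Proposition 1 (The Condition Number Is Needed).** Let $d=3$, $m=1$ and $(\ell_1,\ell_2,\ell_3)=(\chi,2,1)$. As $\chi\to\infty$ we have $\nu\to4$. Nevertheless, for every $T$ and every $v>0$,
$$\liminf_{\chi\to\infty}\mathcal R_T^*(v)\ge c .$$
Hence (5) fails for every $K$ that is independent of $\chi$.

*Proof.* See Appendix F.3. ∎

## 4. Conclusion

The single-frame noise floor in (1) is not a limit on causal tracking. The minimax risk is governed by $\nu$, $V_\Omega/T$ and $T$, and its order does not depend on the speed of rotation.

**Limitations.** The filter solves nonconvex problems over the whole past, and we report no experiments. As in [11], the spectrum is known. The constants are absolute only in the regime of Corollary 1(ii). We have not optimized the polynomial $K$, and we do not know whether it must depend on $d$.

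**Future work.** The main open question is whether a recursive filter with a cost close to that of K-GMRF attains the same rate.

## Appendix A. Geometry and the Residual Identity

**Distances.** Let $\delta(U)$ be the distance from an orthogonal matrix $U$ to the set of diagonal sign matrices. Since $\delta(U)^2=2\sum_j(1-|U_{jj}|)$ and $\rho^2=\sum_j(1-U_{jj}^2)$,
$$\rho\le\delta(U)\le\sqrt2\,\rho .$$

If $M'=e^\xi Me^{-\xi}$, then $Q'=e^\xi QE$ for a sign matrix $E$. Thus $\delta(U)\le\|e^\xi-I\|\le\|\xi\|$, and $\rho\le d_{\mathcal O}$.

Conversely, choose $E$ with $\|UE-I\|=\delta(U)$. If $\det(UE)=-1$, then $\delta(U)\ge2$, and changing one sign at most doubles the distance. Every $R\in\mathrm{SO}(d)$ has a logarithm of norm at most $\frac\pi2\|R-I\|$. Hence $d_{\mathcal O}\le\pi\delta(U)\le5\rho$.

**Body increments.** Put $A_s=Q_{s-1}^\top Q_s$. Then
$$A_s=\exp(Q_{s-1}^\top\Omega_sQ_{s-1})=\exp(Q_s^\top\Omega_sQ_s).$$
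The exponential is 1-Lipschitz on skew matrices, so
$$\|A_s-A_{s-1}\|\le w_s .\tag{6}$$

**Summation by parts.** For any tensors $\xi_s,F_s$ on a block,
$$\Big|\sum_{s\in B}\langle\xi_s,F_s\rangle\Big|\le\|\xi\|_B^*\Big(\max_s\|F_s\|+\sum_s\|F_{s+1}-F_s\|\Big).\tag{7}$$

**Expansion of $\Phi$.** Clearly $\Phi_s(UE)=\Phi_s(U)$ for sign matrices $E$. Since $u_{j,s}^\top N_{j,s}=0$,
$$\Phi_s(I+\Delta)=\langle G_s,\Delta\rangle+\Phi_s(\Delta),\qquad|\Phi_s(\Delta)|\le\|\Delta\|^2\max_j\|N_{j,s}\|.\tag{8}$$
In particular $\Theta_s^{(1)}=(Q_sG_sQ_s^\top,G_s)$. The polynomial (3) has at most $d^C$ monomials, each with a coefficient of size at most $d^C\max_j\|N_{j,s}\|$. So $\|\Theta_s^{(k)}\|\le d^C\max_j\|N_{j,s}\|$.

**Proof of Lemma 1.** Drop the time index. The definitions and the symmetry of $Z'$ give
$$\Phi(U)+\Phi'(U^\top)=\sum_{i\ne j}U_{ij}\frac{u_i^\top(Z-Z')u_j'}{\ell_i-\ell_j}.$$
Now $Z-Z'=M'-M$, and $u_i^\top(M'-M)u_j'=(\ell_j-\ell_i)U_{ij}$. The sum is therefore $-\rho^2$. ∎

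## Appendix B. Deterministic Analysis

### B.1 Proof of Lemma 2 (Rigidity)

**Step 1: Freeze the velocities.** Label the block $0,\dots,h-1$. Append the extrapolated frames by setting $A_h=A_{h-1}$ and $A_h'=A_{h-1}'$. Put $A=A_1$, $A'=A_1'$ and $\bar U_s=A^{-s}U_0A'^s$. By (6), $\|U_s-\bar U_s\|\le b$ for $0\le s\le h$.

The quantity
$$\phi(k)=\|\bar U_{s+k}-\bar U_s\|$$
does not depend on $s$, so it is subadditive.

**Step 2: The signs do not change.** The root mean square of $\delta(\bar U_s)$ on $B$ is at most $2\varepsilon$. Call $s$ *good* if $\delta(\bar U_s)\le\eta:=5\varepsilon$. Note that $\eta\le1/40$.

Fewer than $h/4$ times are bad. So for every $k\le h/2$ there are two good times at lag $k$. Distinct sign matrices are at distance at least 2, which gives
$$\phi(k)\le2\eta\quad\text{or}\quad\phi(k)\ge2-2\eta\qquad(k\le h/2).\tag{9}$$

Because the paths are unaliased,
$$\|\bar U_{s+1}-\bar U_s\|_{\rm op}\le\|A-I\|_{\rm op}+\|A'-I\|_{\rm op}\le4\sin\tfrac12<2-2\eta .$$
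Distinct sign matrices are also at operator distance 2. Thus two consecutive good times have the same nearest sign matrix, and $\phi(1)\le2\eta$.

By induction, subadditivity and (9) give $\phi(k)\le2\eta$ for $k\le h/2$. Hence $\phi(k)\le6\eta$ for $k\le h$.

Let $E$ be the nearest sign matrix at one good time, and replace $Q'$ by $Q'E$. Then
$$\|\bar U_s-I\|\le35\varepsilon,\qquad\|U_s-I\|\le36\varepsilon\qquad(0\le s\le h).$$
This proves (i).

**Step 3: An approximate intertwiner.** Let $Y=h^{-1}\sum_{s<h}\bar U_s$. Then $\|Y\|_{\rm op}\le1$, $\|Y-I\|\le35\varepsilon$ and $\|Y^{-1}\|_{\rm op}\le2$. By telescoping,
$$\|YA'-AY\|=\|A^{-1}YA'-Y\|=\phi(h)/h\le30\varepsilon/h .$$
Consequently $\|YA_s'-A_sY\|\le31\varepsilon/h$ for $1\le s<h$.

Put $X_s=Q_s'Y^{-1}Q_s^\top$. Then $U_s=Q_s^\top X_sQ_sY$, and
$$X_s-I=Q_s(U_s-Y)Y^{-1}Q_s^\top,\qquad X_s-X_{s-1}=Q_{s-1}'Y^{-1}(YA_s'-A_sY)Y^{-1}Q_s^\top .$$
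So (ii) holds with $x_s=X_s-I$ and $y=Y-I$.

**Step 4: Frequencies.** Let $A'u=e^{\mathrm i\vartheta'}u$ with $\|u\|=1$. Then $\|(A-e^{\mathrm i\vartheta'})Yu\|\le30\varepsilon/h$ and $\|Yu\|\ge\frac12$. As $A$ is normal, it has an eigenvalue $e^{\mathrm i\vartheta}$ within $60\varepsilon/h$ of $e^{\mathrm i\vartheta'}$. Both angles lie in $[-1,1]$, so $h|\vartheta-\vartheta'|/(2\pi)\le15\varepsilon<1/6$. ∎

### B.2 Proof of Theorem 1 (Global Stability)

Since $\bar\rho\le\sqrt d$, we may assume that both scores are below $\sqrt d$. Then both paths pass. Steps 1–3 treat $h\ge4$.

**Step 1: A bound that needs no lock.** Let $B$ satisfy $hV'(B)\le1$. Let $f_{pq}(B)$ be an integer nearest to $\omega_p'(B)-\omega_q'(B)$. We claim that
$$\Big|\sum_{s\in B}\Phi_s(U_s)\Big|\le7\sum_{p,q}\zeta\big(B,f_{pq}(B)\big).\tag{10}$$

Label the block from 0, which does not change $\zeta$. Write $Q_s'=O_sA'^s$ with $A'=A_1'$. The matrices $O_s$ are orthogonal, and $\|O_{s+1}-O_s\|\le V'(B)$ by (6).

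Let $\Pi_p$ be rank-one spectral projectors of $A'$, corresponding to the $\omega_p'(B)$. Then
$$P_{j,s}'=\sum_{p,q}e^{2\pi\mathrm i sf_{pq}/h}F_s^{jpq},\qquad F_s^{jpq}=e^{\mathrm i s\eta_{pq}}O_s\Pi_pe_je_j^\top\Pi_qO_s^\top,\qquad|\eta_{pq}|\le\pi/h .$$
Each $F^{jpq}$ has norm at most 1 and total variation at most $\pi+2$. Since $\Phi_s(U_s)=\sum_j\operatorname{tr}(N_{j,s}P_{j,s}')$, inequality (7) gives (10).

**Step 2: The block $B_1$ is locked.** Suppose not. Let $\tau\le n$ be maximal such that none of $B_1,\dots,B_\tau$ is locked.

The tests on $a_t$ and $a_t'$ give $\sum_{k\le\tau}b(B_k)\le\tau c_0/4$. So at least $\tau/2$ of these blocks have $b\le c_0/2$, and hence $r>c_0/2$. Call them the *quiet* blocks.

By Weyl's inequality, each $\omega_p$ and each $\omega_p'$ has total variation at most $kh^2\max(a_t,a_t')/(2\pi)\le k/100$ over $B_1,\dots,B_k$. So the sequence $(f_{pq}(B_k))_{k\le\tau}$ has variation at most $2\tau$.

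If $\tau<n$, then $B_{\tau+1}$ is locked. By Lemma 2(iii), $f_{pq}(B_1)$ is then within
$$\tfrac12+\tfrac13+4(\tau+1)/100<\tau$$
of a difference of two frequencies of $Q$ on $B_1$. In either case the sequence lies in $\mathcal F_\tau$. The same holds with the paths exchanged.

Sum Lemma 1 over the quiet blocks and apply (10) to both terms. This gives
$$\tau hc_0^2/8\le7d^2\tau h(\gamma+\gamma')\le\tfrac{14}{120}\,\tau hc_0^2,$$
a contradiction.

**Step 3: Accuracy under lock.** Apply Lemma 2(ii) on $B_1$, and put $z_s=(x_s,y)$. For $k\le4$, the tensor $z_s^{\otimes k}$ has norm and total variation at most $C\varepsilon^k$. By (3) and (7),
$$\Big|\frac1h\sum_{s\in B_1}\Phi_s(U_s)\Big|\le C\varepsilon\alpha+C\varepsilon^2\beta .$$
The same bound holds with the paths exchanged. Lemma 1 now yields
$$\varepsilon^2\le2r^2+2b^2\le C\varepsilon(\alpha+\alpha')+Cc_1\varepsilon^2+2b\varepsilon .$$
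Fix $c_1$ so that $Cc_1\le\frac12$. Then $\varepsilon\le C(\alpha+\alpha'+b)$. Since $b\le h^2(a_t+a_t')$, Lemma 2(i) completes this case.

**Step 4: The case $h=2$.** For $s\in B_1$ choose $E$ with $\|U_sE-I\|=\|U_s^\top E-I\|\le\sqrt2\rho_s$. The noise test gives $\|N_{j,s}\|,\|N'_{j,s}\|\le1/8$. By Lemma 1 and (8),
$$\rho_s^2\le\sqrt2\rho_s(\|G_s\|+\|G_s'\|)+\rho_s^2/2 .$$
Therefore
$$\rho_s\le3(\|G_s\|+\|G_s'\|).\tag{11}$$
This settles $t=1$.

For $t\ge2$ we have $b=0$. Since $\|G_s\|\le\sum_j\|N_{j,s}\|$, it follows that $\varepsilon\le3(\alpha+\alpha')\le c_0$. Lemma 2(i) applies. ∎

## Appendix C. Statistical Concentration (Lemma 3)

**Step 1: Moments.** At the true path,
$$\operatorname{Var}(u_{i,s}^\top Z_su_{k,s})=(1+\mathbf 1\{i=k\})\ell_i\ell_k/m .$$
Hence
$$\mathbb E\|G_s\|^2=\nu,\qquad\mathbb E\|\Theta_s^{(1)}\|^2=2\nu,\qquad\sum_j\mathbb E\|N_{j,s}\|^2\le\varsigma^2:=2d\chi\nu .$$

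A real polynomial $Y$ of degree two in Gaussian variables satisfies $\|Y\|_{L^q}\le(q-1)\|Y\|_{L^2}$ for $q\ge2$ (hypercontractivity, see [8]). Minkowski's inequality extends this to vector-valued polynomials.

Let $\xi_s$ be linear in $Z_s$. These variables are independent and centered, so Doob's inequality gives
$$\mathbb E(\|\xi\|_B^*)^q\le C\big(h\max_s\mathbb E\|\xi_s\|^2\big)^{q/2}\qquad(2\le q\le12).$$
This proves (i). With $q=12$, Markov's inequality shows that the test on $\beta$, and the test for $h=2$, fail with probability at most $K(\nu/h)^6$. We include these events in $\mathcal E_{t,h,1}$.

**Step 2: One frequency path.** The variable $\zeta(B,f)$ is at most a sum of $2d^3$ maxima of absolute values of real partial sums. Each summand $Y$ of such a partial sum has the form $\sum_k\mu_k(g_k^2-1)$, with independent standard Gaussians $g_k$, and has variance at most $\varsigma^2$. So $\mathbb Ee^{uY}\le e^{u^2\varsigma^2}$ for $|u|\le1/(4\varsigma)$.

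Jensen's inequality and Doob's $L^2$ inequality give
$$\mathbb E\exp\big(u\,\zeta(B,f)/(2d^3)\big)\le8e^{u^2h\varsigma^2}\qquad(0\le u\le1/(4\varsigma)).$$
Take $u=\min\{\kappa/(4d^3\varsigma^2),1/(4\varsigma)\}$. The blocks are independent, so
$$\mathbb P\Big(\sum_{k\le\tau}\zeta(B_k,f_k)>\kappa\tau h\Big)\le8^\tau e^{-\tau\mu},\qquad\mu:=\frac h{K_0\max(\nu,\sqrt\nu)},$$
for a constant $K_0=(d\chi)^C$.

**Step 3: All frequency paths.** There are at most $2^\tau\binom{3\tau}\tau\le16^\tau$ possible sequences of increments. If $\tau<n$, then (4) allows at most $2\tau d^2$ values of $f_1$. If $\tau=n$, only $f_1$ modulo $h$ matters.

Choose $K_A\ge1$ so that every $t\ge t_0$ satisfies
$$t\ge4K_0\max(\nu,\sqrt\nu)\log t .$$
For $\nu\le1$ this is possible because $\log t\le\sqrt t$. For $\nu>1$, use $\log t\le t/(2a)+\log(2a)$ with $a=4K_0\nu$.

Since $nh\ge t/2$, it follows that $h\le e^{n\mu/2}$. So for every $\tau\le n$, the $\tau$-th maximum in $\gamma$ exceeds $\kappa$ with probability at most $d^2e^{\tau(6-\mu/2)}$. We include this event in $\mathcal E_{t,h,\tau}$.

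If $h\ge(28K_0)^2\nu$, then $\mu\ge\sqrt{h/\nu}/K_0\ge28$. The probability is then at most
$$d^2e^{-\tau}e^{-\mu/4}\le Ke^{-\tau}(\nu/h)^6 .$$
For smaller $h$, let $\mathcal E_{t,h,1}$ be the whole sample space and let the other events be empty. The stated bound then holds for a large enough $K$. ∎

## Appendix D. Proof of Theorem 2 (Master Theorem)

We bound the loss $\bar\rho^2$ for the pair $\pi_t^*=\pi_t(Q^*)$. This suffices because $d_{\mathcal O}\le5\rho$.

We may assume $\psi\le\frac14$ and $\nu\le T/4$, since otherwise (5) exceeds the trivial bound $25d$. The times $t<t_0$ contribute at most $dt_0$ to the total loss, which (5) allows. From now on $t\ge t_0$, and all windows are powers of two.

**Step 1: The window rule.** Fix $H$ and $t$. Put
$$e_g=\bar\rho(\hat\pi_{t,g},\pi_t^*),\qquad \Xi_h=\max_{g\le h}(e_g-\theta_g)_+ .$$
By the definition of the criterion, for all $g,h\le\bar h$,
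$$\bar\rho(\hat\pi_{t,g},\hat\pi_{t,h})\le\operatorname{crit}(g)+\operatorname{crit}(h),\qquad\operatorname{crit}(h)\le\theta_h+e_h+\Xi_h\le2(\theta_h+\Xi_h).$$
Hence, for every $h\le\bar h$,
$$e_{\hat h}\le e_h+2\operatorname{crit}(h)\le5(\theta_h+\Xi_h).\tag{12}$$

**Step 2: A pointwise bound.** All statistics now refer to the true path. Let $h_t$ be the largest $h\in[4,\bar h]$ with $h^2a_t\le\min\{\theta_h,c_0/8\}$, or 2 if there is none.

Suppose $g\le h_t$ and the noise tests at scale $g$ are passed. Theorem 1 gives
$$e_g\le2C_\star J_{t,g}(Q^*)\le2C_\star(\alpha_{t,g}+\theta_{h_t}).$$
In all cases $e_g\le\sqrt d$. So (12) gives $e_{\hat h}^2\le C(\min\{d,\theta_{h_t}^2\}+W_t)$, where
$$W_t=\sum_{g\le\bar h}\Big[(2C_\star\alpha_{t,g}-\theta_g)_+^2+d\,\mathbf 1\{\theta_g<\sqrt d\}\sum_\tau\mathbf 1_{\mathcal E_{t,g,\tau}}\Big].$$

Put $z_t=\nu Ha_t$ if $H>2$, and $z_t=0$ if $H=2$. If $h_t=\bar h$, then $\theta_{h_t}^2=\nu/\bar h$. Otherwise $h=2h_t$ violates the defining inequality. Since $h^2\theta_h^2=\nu\bar h$, this forces $\theta_h^3<z_t$ or $\theta_h^2<8z_t/c_0$. In every case,
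$$\bar\rho(\hat\pi_t^H,\pi_t^*)^2\le C\big(\nu/\bar h+z_t^{2/3}+d\,\mathbf 1\{z_t>1\}+W_t\big).\tag{13}$$

**Step 3: The deterministic terms.** We have the maximal inequality
$$\#\{t\le T:a_t>a\}\le V_\Omega/a .$$
To prove it, take the last such $t$, remove an interval ending there on which the mean of $w$ exceeds $a$, and repeat. The removed intervals are disjoint and cover the set.

Integrating this inequality gives
$$\frac1T\sum_tz_t^{2/3}\le3(\nu Hv)^{2/3},\qquad\frac1T\#\{t:z_t>1\}\le\nu Hv .$$

Call $H$ *admissible* if $H=2$ or $H^5v^2\le\nu$. For admissible $H$, the two averages are at most $3\psi_H$ and $\psi_H^{3/2}$ respectively. The largest admissible $H^*\le H_{\max}$ satisfies
$$\psi_{H^*}\le2\psi+2\nu/T\le1.\tag{14}$$

**Step 4: The random terms.** Use $(x-\theta)_+^k\le x^q/\theta^{q-k}$ with $(k,q)=(2,6)$ and $(4,10)$. Lemma 3(i) gives
$$\mathbb E(2C_\star\alpha_{t,g}-\theta_g)_+^2\le\frac{C\nu g}{\bar h^2},\qquad\mathbb E(2C_\star\alpha_{t,g}-\theta_g)_+^4\le\frac{C\nu^2g}{\bar h^3}.$$
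Also, $\theta_g<\sqrt d$ implies $\nu/g<\sqrt{d\nu/\bar h}$. Apply Lemma 3(ii) and sum the geometric series in $g$ and $\tau$:
$$\mathbb EW_t\le C\nu/\bar h+K(\nu/\bar h)^3.\tag{15}$$

Now restrict to $t\ge\max(t_0,H)$, where $\bar h=H$. If each $Y_t$ depends only on the last $k$ frames, then $\operatorname{Var}\sum_tY_t\le2Tk\max_t\mathbb EY_t^2$. Apply this to each term of $W_t$ and add the standard deviations:
$$\Big(\operatorname{Var}\sum_tW_t\Big)^{1/2}\le C\sum_{g\le H}\Big(\frac{T\nu^2g^2}{H^3}\Big)^{1/2}+K\sum_{g:\,\theta_g<\sqrt d}\ \sum_\tau\Big(T\nu\tau e^{-\tau}(\nu/g)^5\Big)^{1/2}.$$
Thus
$$\operatorname{Var}\sum_tW_t\le T\nu\big(C\psi_H+K\psi_H^{5/2}\big).\tag{16}$$

**Step 5: Filters with a fixed memory.** Let
$$L_H=\sum_{t\ge\max(t_0,H)}\bar\rho(\hat\pi_t^H,\pi_t^*)^2,$$
and let $\tilde L_H\ge L_H$ be the corresponding sum of the right side of (13).

By Step 3 and (15), we can fix $C_B\ge1$ and $K_B\ge d$ so that $\mathbb E\tilde L_H\le\mathcal B_H/2$ whenever $H$ is admissible and $\psi_H\le1$. For such $H$, (16) gives
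$$\mathbb E\big[L_H\mathbf 1\{L_H>\mathcal B_H\}\big]\le\frac{4\operatorname{Var}\tilde L_H}{\mathcal B_H}\le C\nu+K\nu\psi_H^{3/2}.$$
If $\psi_H>1$, then $L_H\le dT\le\mathcal B_H$ surely. Summing over $H$,
$$\mathbb E\,\Sigma\le C\nu\log(eT)+K\nu,\qquad\text{where }\ \Sigma:=\sum_{H\le H^*}L_H\mathbf 1\{L_H>\mathcal B_H\}.\tag{17}$$

Let $L^*$ be the loss of memory $H^*$ over all $t\ge t_0$. For $t<H^*$ we have $\bar h\ge t/2$. Also $\sum_{t\ge t_0}(\nu/t)^3\le C\nu$, because $t_0\ge\nu$. So (13), Step 3 and (15) give
$$\mathbb EL^*\le C\mathcal B_{H^*}+C\nu\log(eT)+K\nu.\tag{18}$$

**Step 6: The memory rule.** Let $H^\circ$ be the smallest $H<H^*$ with $D_T(H)>4\mathcal B_H$, or $H^*$ if there is none. Since $D_t$ is nondecreasing in $t$, we have $H_t\ge H^\circ$ for all $t$. For each $H$, the rule also gives
$$\sum_{t:\,H_t>H}\bar\rho(\hat\pi_t^H,\hat\pi_t^{2H})^2\le4\mathcal B_H .$$

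Chain from $H^\circ$ to $H_t$ and apply Minkowski's inequality. Since $\mathcal B_{2H}\le\mathcal B_H/2$,
$$\sum_t\bar\rho(\hat\pi_t^{H_t},\hat\pi_t^{H^\circ})^2\le\Big(\sum_{H\ge H^\circ}2\sqrt{\mathcal B_H}\Big)^2\le C\mathcal B_{H^\circ}.$$

The memories $H$ and $2H$ give the same estimate for $t<2H$. This has two consequences. The loss of memory $H^\circ$ is at most $L^*+L_{H^\circ}$, and $D_T(H)\le2L_H+2L_{2H}$.

Suppose $H^\circ<H^*$. Then $L_{H^\circ}$ or $L_{2H^\circ}$ exceeds $\mathcal B_{H^\circ}\ge\mathcal B_{2H^\circ}$, so $L_{H^\circ}+\mathcal B_{H^\circ}\le2\Sigma$. If instead $H^\circ=H^*$, then $L_{H^\circ}\le L^*$.

In both cases the total loss of Algorithm 1 over $t\ge t_0$ is at most $C(L^*+\mathcal B_{H^*}+\Sigma)$. Now (14), (17) and (18) give (5). ∎

## Appendix E. Proof of Theorem 3 (Minimax Lower Bound)

We use two standard facts [17].

- *Two points.* If two parameters in a Hilbert space are at distance $D$, and their laws have Kullback–Leibler divergence at most $\frac12$, then every estimator has average squared error at least $cD^2$.
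- *Fano.* Among $n'$ hypotheses with pairwise divergence at most $I$, every test has average error probability at least $1-(I+\log2)/\log n'$.

**Step 1: Commuting planes carry a constant share of $\nu$.** For $i<j$ let
$$g_{ij}=\frac{\ell_i-\ell_j}{\sqrt{\ell_i\ell_j}}=2\sinh\Big(\tfrac12\log\frac{\ell_i}{\ell_j}\Big),\qquad s_k^2=\frac1{m\,g_{k,k+1}^2}.$$
Since $\sinh$ is superadditive on $[0,\infty)$, we have $g_{ij}\ge\sum_{k=i}^{j-1}g_{k,k+1}$. Convexity then gives
$$g_{ij}^{-2}\le(j-i)^{-3}\sum_{k=i}^{j-1}g_{k,k+1}^{-2}.$$
Each $k$ occurs in at most $r$ pairs with $j-i=r$. Therefore $\nu\le\frac{\pi^2}3\sum_ks_k^2$.

So either the odd or the even indices form a set $\mathcal J$ with
$$\nu/7\le\sum_{k\in\mathcal J}s_k^2\le\nu .$$
The planes $(k,k+1)$, $k\in\mathcal J$, are disjoint. We rotate them by angles $\varphi_k(t)$. A direct computation shows that changing one angle by $\varphi$ in one frame gives divergence $\sin^2\varphi/(2s_k^2)$, and that $\|P_k-P_k'\|^2=2\sin^2\varphi$.

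**Step 2: Static paths.** Take independent uniform angles, constant in time. At time $t$, pair $\varphi_k$ with $\varphi_k+\min\{1,s_k/\sqrt t\}$. The prior is invariant under this shift, and the first $t$ frames have divergence at most $\frac12$.

The Bayes risk for $P_k$ at time $t$ is thus at least $c\min\{1,s_k^2/t\}$. Summing over $k$ and $t$,
$$\mathcal R_T^*\ge\frac cT\sum_{t\le T}\min\{1,\nu/t\}.\tag{19}$$
This is always at least $c\min\{1,\nu/T\}$. When $T\ge\nu^2$, it is at least $c\nu\log(eT)/T$.

**Step 3: Bumps.** We show that $\mathcal R_T^*\ge c\min\{1,\psi\}$. Assume $v>0$, and let
$$h=\big\lceil\max\{1,\nu,(\nu/v^2)^{1/5}\}\big\rceil .$$
Then $\nu/h\ge\frac12\min\{1,\psi\}$. If $h>T$, the claim follows from (19).

Otherwise take $\lfloor T/h\rfloor$ disjoint blocks of length $h$. At the $j$-th time of each block set
$$\varphi_k=\pm\, c_2\,s_kh^{-1/2}\sin^2\frac{\pi j}{h+1}.$$
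The signs are independent and uniform, one for each plane and block. The angles vanish outside the blocks.

The second differences of one profile $\sin^2(\pi j/(h+1))$, extended by zero, have absolute sum at most $C/h$. Hence
$$V_\Omega\le Cc_2T\sqrt\nu\,h^{-5/2}\le vT$$
for a small absolute $c_2$. Also $|\varphi_k|\le c_2$, so the paths are unaliased.

Flipping one sign gives divergence at most $2c_2^2$. It moves $(P_{k,t})_t$ on that block by squared distance at least $cs_k^2$. Different signs control disjoint terms of the loss. Applying the two-point bound to each sign gives $\mathcal R_T^*\ge c\nu/h$.

Steps 2 and 3 prove the theorem for $T\ge\nu^2$.

**Step 4: Acquisition.** Let $s=\max_ks_k$, so that $s^2\ge\nu/(4d)$. We claim that
$$\mathcal R_T^*\ge c\min\{1,\ s^2\log(e+s)/T\}.\tag{20}$$
If $s<e^2$ or $T<s^2$, this follows from (19).

Otherwise let $n=\min\{T,\lfloor s^2\log s\rfloor\}\ge s^2$. In the plane that attains $s$, use the angles $\pi jt/n$ for $0\le j\le n/\pi$. These paths are unaliased and have $V_\Omega=0$.

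Over the first $n$ frames, any two of them have $\sum_t\rho_t^2=n$ and divergence $n/(4s^2)\le\frac14\log s$. There are at least $s^2/\pi$ of them, so Fano's inequality gives error probability at least $\frac12$.

By causality, the first $n$ estimates use only these frames. Their expected total loss is therefore at least $n/8$, which proves (20).

If $T<\nu^2$, then $\nu\log(eT)\le Cd\log(ed)\,s^2\log(e+s)$. Combining (20) with Step 3 finishes the proof. ∎

## Appendix F. Generalizations

### F.1 Proof of Corollary 1(iii) (Arbitrary Speeds)

The lower bound is inherited from the smaller class. In the upper bound, all constants may now depend on $d$. We estimate only $M_t$, and replace $\bar\rho$ by $\rho$.

The speed limit was used in two places: in Lemma 2, and for the existence of minimizers. For the latter, the set of paths is a countable union of compact sets. So we can measurably choose a path whose score is within $\sqrt{\nu/h}$ of the infimum. In Appendix D this adds $\sqrt{\nu/h}$ to $\alpha$, which preserves Lemma 3(i).

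Let $n_d=(2^d)!$. For $h<4n_d$, use the score defined for $h=2$. Its stability is (11), and its moments satisfy Lemma 3 with constants depending on $d$.

For $h\ge4n_d$, repeat Appendix B.1 with $\eta=5n_d\varepsilon$ and a small enough $c_0=c_0(d)$. The dichotomy (9) still holds.

Fewer than $h/(2n_d)$ times are bad, so there is a run of $n_d>2^d$ consecutive good times. Two of them, at some lag $k\le2^d$, share a sign matrix. Since $k$ divides $n_d$, we get $\phi(n_d)\le2n_d\eta<1$.

By (9) and induction, $\phi(jn_d)\le2\eta$ for $jn_d\le h/2$. Hence $\phi(jn_d)\le C\eta$ for $jn_d\le2h$. Every residue class modulo $n_d$ contains a good time. So on each class, $\bar U_s$ stays within $C\eta$ of a single sign matrix. This gives part (i) of Lemma 2.

Fix a class, absorb its sign matrix into $Q'$, and let $Y$ be the mean of $\bar U_s$ over the class. Telescoping gives
$$\|YA'^{\,n_d}-A^{n_d}Y\|\le C_d\,\varepsilon/h .$$
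Step 3 of Appendix B.1 now gives part (ii) on each class, with increments taken over $n_d$ steps. Step 4 gives part (iii) modulo $h/n_d$.

Accordingly, define $\alpha$ and $\beta$ by summing the partial-sum norms over the $n_d$ classes, and read (4) modulo $h/n_d$. The proof of Theorem 1 then goes through, with (7) applied to each class in its Step 3.

In Lemma 3, the number of values of $f_1$ modulo $h$ grows by a factor of at most $n_d$. The moment bounds change only by factors depending on $d$. Appendix D uses only Theorem 1 and Lemma 3, so it applies unchanged. ∎

### F.2 Proof of Corollary 2 (One-Step Prediction)

**Upper bound.** Predict $M_{t+1}^*$ by the second component of $\hat\pi_t^{H_t}$. Appendix D bounds its error as an estimate of the true extrapolated state. For $t\ge2$, that state is within $\rho$-distance $\min\{\sqrt d,w_{t+1}\}$ of $M_{t+1}^*$. So the total loss increases by at most a constant factor and the additive term
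$$C\Big(d+\sum_t\min\{d,w_t^2\}\Big)\le Cd\,\big(1+\min\{V,V^2\}\big).$$

**Lower bound.** Theorem 3 applies to predictors. The first prediction uses no data, so it costs at least $c$.

Let $u=\frac12\min\{1,V\}$ and $k=\min\{T-1,\max(1,\lfloor V\rfloor)\}$. Rotate a single plane. Let the first $k$ angular increments be independent and uniform on $\{0,u\}$, and let the rest be zero. Then $V_\Omega\le\sqrt2uk\le V$.

Each increment is independent of all earlier frames and states, so it costs at least $cu^2$. Together with the first prediction, this gives a worst-case total loss of at least $c\min\{T,\ 1+\min(V,V^2)\}$. ∎

### F.3 Proof of Proposition 1 (The Condition Number Is Needed)

Let $O_t$ be independent and Haar-uniform on a ball around $I$ in $\mathrm{SO}(3)$. Let $R$ be the quarter turn in the plane $(2,3)$. Compare the two priors
$$Q_t=O_t\qquad\text{and}\qquad Q_t=O_tR .$$
Choose the radius small enough, depending only on $v$. Then both priors are supported on unaliased paths with $V_\Omega\le vT$, and their states are at $\rho$-distance at least 1 from each other.

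A frame is a function of $O_ty_t$ under the first prior and of $O_tRy_t$ under the second. Here $y_t=\operatorname{diag}(\sqrt\chi,\sqrt2,1)g_t$, with $g_t$ standard Gaussian.

Condition on $g_t$. The vectors $y_t$ and $Ry_t$ have equal length. Almost surely, the angle between them tends to zero as $\chi\to\infty$. So $Ry_t=R_\chi y_t$ for rotations $R_\chi\to I$.

Translation is continuous in $L^1(\mathrm{SO}(3))$, so the total variation distance between $O_tR_\chi$ and $O_t$ tends to zero. By dominated convergence and independence, the same holds for the two laws of all $T$ frames.

No test can therefore separate the two priors in the limit. Their states are at distance at least 1, so the limiting risk is at least $c$. ∎
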